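\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Class of Mean-field LQG Games with Hidden Common Noise:\\
$O(N^{-2})$-Nash and Exact Nash Equilibria for Large Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

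\begin{abstract}
We consider linear-quadratic-Gaussian games of $N$ agents on a finite horizon. The states are driven by a common noise that no agent observes, and each agent reads a private sensor that may depend on its own state and on the state-average. What an agent can learn thus depends on the strategies of the others. We assume that the sensor noise is nondegenerate and independent of the common noise, that the state weights are nonnegative and the control weight uniformly positive, and that the Riccati equation of the full-information mean-field game is solvable. We also assume one of three conditions: the hidden noise does not reach the sensors, the average input is causally determined by the noiseless sensor output, or the game is monotone. The horizon, the coupling and the sensor gains need not be small. First, a mean-field equilibrium in affine strategies exists. Second, every such equilibrium is an $\epsilon$-Nash equilibrium with $\epsilon=O(N^{-2})$ against all deviations based on the deviator's own observations, and this order is sharp. Third, the $N$-agent game has an exact Nash equilibrium for all large $N$. In the scalar model of Huang and Wang, who obtained $\epsilon=O(N^{-1/2})$, the Riccati and structural conditions hold automatically for both of their information structures. They also hold when the common noise is hidden and the sensor gains are constant. Examples show that mean-field equilibria need not be unique, and that the Riccati condition alone does not imply existence.
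\end{abstract}

\section{Introduction}

In a large-population system, many small agents interact through the average of their states. Mean-field game theory \cite{hmc,ll} replaces this average by a limiting process, solves the problem of a single agent, and closes the loop by a consistency condition. The resulting decentralized strategies are then tested in the $N$-agent game. For fully observed linear-quadratic-Gaussian (LQG) models, Huang and Yang \cite{hy} obtain a Nash error $O(1/N)$ against deviations that use centralized information. Wang, Zhang, Fu and Liang \cite{wzfl} construct exact equilibria within the decentralized class, in a model where agents do not observe one another.

This paper concerns partial information. Huang and Wang \cite{hw14} (see also \cite{hw16}) study a scalar model with common noise under two information structures. Under \emph{partial filtration}, an agent sees only its individual Brownian motion and learns nothing about the common noise. Their main result \cite[Theorem 3.1]{hw14} says that, if a Riccati system is solvable, the mean-field strategies form an $\epsilon$-Nash equilibrium with $\epsilon=O(N^{-1/2})$. Under \emph{partial observation}, an agent has a noisy sensor depending on its state and on the state-average, but it also sees the common noise. The later papers \cite{bfh,cnw,lnwy} allow much more general coefficients, with the common noise observed or the filtrations prescribed in advance. Related models have a partially observed major agent \cite{fc} or agents without perfect recall \cite{zzy}.

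Between these two structures lies the case in which the common noise is hidden but can be inferred from the sensor. The information in the sensor then depends on how the population responds to its own estimates. This is Townsend's problem of forecasting the forecasts of others \cite{tow}, which in general has no finite-dimensional solution \cite{cj,ht}. When $N$ is finite, an agent can also manipulate the beliefs of the others. Babichenko \cite{bab} describes linear equilibria of continuous-time LQG games of this kind as fixed points in a space of kernels, and verifies that fixed points are Nash against all square-integrable deviations. To our knowledge, existence on an arbitrary horizon, with neither smallness nor monotonicity, has not been established for this class of games.

We treat a multidimensional model containing all three cases. The assumptions are the standard conditions (H1) on the coefficients and the sensor noise, the solvability (H2) of the full-information Riccati equation, and the structural alternative (H3). The main case of (H3) is a \emph{visibility} condition. It holds, for instance, whenever the sensor gain on the state-average is uniformly injective, however small or large it is. Under (H1)--(H3) we prove the following.
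\begin{itemize}
\item An affine mean-field equilibrium exists (Theorem \ref{cons}).
\item Every such equilibrium is $O(N^{-2})$-Nash, and an exact affine Nash equilibrium exists for every sufficiently large $N$ (Theorem \ref{main}).
\end{itemize}
As in \cite{hw14}, a deviating agent may use its own observations in any nonlinear way, but does not see those of the others. Our rate is therefore not directly comparable with that of \cite{hy}. For the model of \cite[Theorem 3.1]{hw14}, the Riccati hypothesis is removed, $N^{-1/2}$ is replaced by the sharp order $N^{-2}$, and an exact equilibrium exists for every $N\geq2$ (Theorem \ref{scalar}).

The main new step is an a priori bound on equilibria without monotonicity. Its idea is that a very large response of the population to the hidden noise would stand out from the sensor noise. The agents would then nearly know it, and the Riccati equation excludes large responses that are known. The other tools are classical: normal equations for Gaussian decision problems \cite{rad}, triangular factorization \cite{gk}, the Leray--Schauder degree \cite{dei}, and the fact that a first-order error in an optimality condition causes only a second-order loss. Proposition \ref{foc} is the counterpart for our model of the verification result in \cite{bab}.

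Section 2 sets up the game and solves the consistency condition. Section 3 treats the $N$-agent game. Section 4 specializes to the scalar model and gives examples of nonuniqueness and nonexistence. Four auxiliary proofs are in the Appendix.

\section{Mean-Field LQG Games with Hidden Common Noise}

Fix $T>0$. Let $W^0,W,W_1,\dots,W_N$ be independent standard Brownian motions of finite dimensions, generating the filtration $\cF$. Here $W_i$ is individual noise, $W$ is hidden common noise, and $W^0$ is public noise with filtration $\cF^0$. Either common noise may be absent. All filtrations are augmented, and a prime denotes transposition.

We write $L^2$ for $L^2(0,T;\R^l)$ in any dimension $l$. Operators on $L^2$ act on processes path by path, and bounded matrix functions act by multiplication. For random elements, $\ip{\cdot}{\cdot}$ and $\|\cdot\|^2$ include the expectation. For a filtration $\cH$, let $L^2_\cH$ be the space of square-integrable $\cH$-progressive processes. The orthogonal projection onto it is $(\PP_\cH f)(t)=\E[f(t)|\cH_t]$.

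Hilbert--Schmidt operators are identified with their kernels and have inner product $\ip{\cdot}{\cdot}_2$. Let $\V$ be the space of Hilbert--Schmidt kernels $V(t,s)$, of the appropriate size, that vanish for $s>t$. Let $[\,\cdot\,]_+$ be the orthogonal projection onto $\V$. For a square kernel $V\in\V$, Gronwall's inequality and the Fredholm alternative show that $I-V$ is invertible, with
\begin{equation}\label{res}
(I-V)^{-1}-I\in\V,\qquad \|(I-V)^{-1}\|\leq\sqrt2\,e^{\|V\|_2^2}.
\end{equation}
For an It\^o process $z$ we put $V\dot z=\int_0^TV(\cdot,s)\,dz(s)$, and an identity such as $\dot z=f+\rho\dot W_i$ means $dz=f\,dt+\rho\,dW_i$. Operators can be composed in this notation by the stochastic Fubini theorem.

\subsection{The game and its limit}

Let $N\geq2$, and let a superscript $(N)$ denote the average over all agents. The state $x_i\in\R^n$ and observation $y_i\in\R^d$ of agent $i$, with control $u_i\in\R^p$, satisfy
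\begin{align}
dx_i&=[Ax_i+Bu_i+\alpha x^{(N)}+m]dt+\sigma dW_i+\tilde\sigma dW+\sigma^0dW^0,& x_i(0)&=x,\label{state}\\
dy_i&=[Hx_i+\tilde Hx^{(N)}+h]dt+\rho\,dW_i,& y_i(0)&=0.\label{sensor}
\end{align}
With $|v|_Q^2=v'Qv$, its cost is
\begin{equation}\label{cost}
\mathcal J_i=\E\left[\int_0^T\Big(|x_i-\Gamma x^{(N)}|_Q^2+|u_i|_R^2\Big)dt+|x_i(T)-\Gamma_Tx^{(N)}(T)|_G^2\right].
\end{equation}
The following assumption is in force throughout.
\begin{itemize}
\item[(H1)] The vector $x$ and the matrices $\rho,G,\Gamma_T$ are deterministic constants. The other coefficients are deterministic, bounded, measurable functions of $t$. The weights are symmetric, with $Q\geq0$, $G\geq0$ and $R\geq r_0I$ for some $r_0>0$. Finally, $\rho\rho'=I$.
\end{itemize}
Replacing $u_i$ by $R^{1/2}u_i$ and $B$ by $BR^{-1/2}$, we take $R=I$ in all computations.

Let $\Lambda f$ solve $\dot X=AX+f$, $X(0)=0$, and define $\bar\Lambda$ in the same way with $A+\alpha$ in place of $A$. For a continuous path $X$, define two elements of $L^2\times\R^n$ by
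\[
\mathsf CX=\big(Q^{1/2}X,\ G^{1/2}X(T)\big),\qquad
\bar{\mathsf C}X=\big(Q^{1/2}(I-\Gamma)X,\ G^{1/2}(I-\Gamma_T)X(T)\big).
\]
We shall use the Hilbert--Schmidt operators
\[
L=\Lambda B,\quad \bar L=\bar\Lambda B,\quad U=\mathsf CL,\quad \bar U=\bar{\mathsf C}\bar L,\quad
S=(H+\tilde H)\bar L-HL=(\tilde H+H\Lambda\alpha)\bar L.
\]
The operator $S\in\V$ maps the average control to its effect on a sensor. Let
\[
dx^\circ=[(A+\alpha)x^\circ+m]dt+\sigma^0dW^0,\quad x^\circ(0)=x,\qquad h^\circ=(H+\tilde H)x^\circ+h.
\]
Put $\delta=1/N$ and fix $i$. The processes $\omega_0=W$, $\omega_1=W_i-W^{(N)}$ and $\omega_2=W^{(N)}$ are independent Brownian motions with variance parameters $c_0=1$, $c_1=1-\delta$ and $c_2=\delta$. From \eqref{state},
\[
x^{(N)}=x^\circ+\bar Lu^{(N)}+\bar\Lambda(\tilde\sigma\dot\omega_0+\sigma\dot\omega_2),\qquad
x_i-x^{(N)}=L(u_i-u^{(N)})+\Lambda\sigma\dot\omega_1 .
\]
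Hence $\mathcal J_i=\|u_i\|^2+\|\xi_i\|^2$, and
\begin{equation}\label{rep}
\begin{aligned}
\xi_i&=\bar{\mathsf C}x^\circ+U(u_i-u^{(N)})+\bar Uu^{(N)}+\textstyle\sum_{j=0}^2Y_j\dot\omega_j,\\
\dot y_i&=h^\circ+HLu_i+Su^{(N)}+\textstyle\sum_{j=0}^2E_j\dot\omega_j,
\end{aligned}
\end{equation}
where
\begin{align*}
E_0&=(H+\tilde H)\bar\Lambda\tilde\sigma,& E_1&=\rho+H\Lambda\sigma,& E_2&=\rho+(H+\tilde H)\bar\Lambda\sigma,\\
Y_0&=\bar{\mathsf C}\bar\Lambda\tilde\sigma,& Y_1&=\mathsf C\Lambda\sigma,& Y_2&=\bar{\mathsf C}\bar\Lambda\sigma .
\end{align*}
The operators $E_0,Y_0,Y_1,Y_2$ are Hilbert--Schmidt. Since $E_1\rho'=I+H\Lambda\sigma\rho'$ is invertible, there is $\gamma>0$ such that
\begin{equation}\label{gamma}
E_1E_1^*\geq2\gamma I .
\end{equation}

\begin{definition}
A control $u_i\in L^2_\cF$ is \emph{admissible} if it is progressive for the filtration generated by $W^0$ and the observation $y_i$ that results from using it. A \emph{rule} is a pair $(a,k)\in L^2_{\cF^0}\times\V$. Agent $i$ \emph{follows} this rule if
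\begin{equation}\label{rule}
u_i=a+k\dot z_i,\qquad \dot z_i=\dot y_i-h^\circ-HLu_i-Sa .
\end{equation}
\end{definition}

Equivalently, $u_i=(I+kHL)^{-1}\big(a+k(\dot y_i-h^\circ-Sa)\big)$. A rule is thus a causal affine feedback from the agent's own observation, with an offset based on public information. Agents who follow it react to a deviation when that deviation changes their observations.

\medskip
\textbf{Problem (PH).} Find a \emph{Nash rule}: a rule such that, when all agents follow it, none can lower its cost by switching to another admissible control while the others keep the rule.

\medskip
For the limiting problem, let $\bar u$ be square-integrable and adapted to $(W,W^0)$, and put $x_0=x^\circ+\bar L\bar u+\bar\Lambda\tilde\sigma\dot W$. Replace $x^{(N)}$ by $x_0$ in \eqref{state}--\eqref{cost}. Then \eqref{rep} holds with $\bar u$ in place of $u^{(N)}$, and with $\delta=0$, $\omega_1=W_i$, $\omega_2=0$.

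\medskip
\textbf{Problem (LPH).} Find $\bar u$ and an admissible control $u_i$ that is optimal for this fixed $\bar u$ and satisfies the consistency condition $\bar u(t)=\E[u_i(t)|W,W^0]$.

\medskip
A solution is a \emph{mean-field equilibrium}. If $u_i$ follows a rule, we call that rule a \emph{mean-field rule}.

\subsection{The optimality condition}

We treat the cases $\delta=1/N$ and $\delta=0$ together. Suppose that all agents follow $(a,k)$ or, if $\delta=0$, that agent $i$ follows it and the consistency condition holds. Mark the resulting processes with $\star$. Averaging \eqref{rule}, or conditioning on $(W,W^0)$ if $\delta=0$, gives a Volterra equation for the average control. Its unique solution yields
\begin{equation}\label{closed}
\dot z_i^\star=\sum_jZ_j\dot\omega_j,\qquad u_i^\star=a+k\dot z_i^\star,\qquad
\xi_i^\star=\bar{\mathsf C}x^\circ+\bar Ua+\sum_j(Y_j+U_jkZ_j)\dot\omega_j,
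\end{equation}
where
\[
Z_1=E_1,\quad U_1=U,\qquad\text{and}\qquad Z_j=(I-Sk)^{-1}E_j,\quad U_j=\bar U\quad(j=0,2).
\]

Now let agent $i$ use $u_i^\star+v$, with $v\in L^2_\cF$. The change $w$ of the average control solves $w=\delta v+(1-\delta)kSw$. So $w=\delta Dv$, where $D=(I-(1-\delta)kS)^{-1}$. By \eqref{rep},
\begin{equation}\label{dev}
\dot y_i=\dot y_i^\star+(HL+\delta SD)v,\qquad \xi_i=\xi_i^\star+U^\delta v,\qquad U^\delta:=U+\delta(\bar U-U)D .
\end{equation}
The cost therefore changes by
\begin{equation}\label{change}
2\ip gv+\|v\|^2+\|U^\delta v\|^2,\qquad g:=u_i^\star+(U^\delta)^*\xi_i^\star=g^\circ+\sum_j\Xi_j\dot\omega_j,
\end{equation}
where
\[
g^\circ=a+(U^\delta)^*(\bar{\mathsf C}x^\circ+\bar Ua),\qquad \Xi_j=kZ_j+(U^\delta)^*(Y_j+U_jkZ_j).
\]
Let $\cG$ be the filtration generated by $(z_i^\star,W^0)$. The next lemma shows that an agent cannot gain information by deviating.

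\begin{lemma}\label{adm}
If $u_i^\star+v$ is admissible, then $v\in L^2_\cG$. Conversely, $u_i^\star+v$ is admissible whenever $v=b+\theta\dot z_i^\star$ with $b\in L^2_{\cF^0}$ and $\theta\in\V$.
\end{lemma}
\begin{proof}
The proof is in Appendix A.
\end{proof}

For $\delta\in[0,1/2]$, define
\begin{equation}\label{defF}
F^\circ(\delta,a,k)=\PP_{\cF^0}g^\circ,\qquad F(\delta,k)=\Big[\sum_jc_j\Xi_jZ_j^*\Big]_+,\qquad \Sigma(\delta,k)=\sum_jc_jZ_jZ_j^* .
\end{equation}
By \eqref{gamma}, $\Sigma(\delta,k)\geq\gamma I$.

\begin{prop}\label{foc}
Let \emph{(H1)} hold, and let $\delta=1/N$ or $\delta=0$. An admissible deviation from the rule $(a,k)$ lowers the deviator's cost by at most
\begin{equation}\label{gap}
\|F^\circ(\delta,a,k)\|^2+\gamma^{-1}\|F(\delta,k)\|_2^2 .
\end{equation}
The rule is a Nash rule (for $\delta=1/N$), or a mean-field rule (for $\delta=0$), if and only if $F^\circ(\delta,a,k)=0$ and $F(\delta,k)=0$.
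\end{prop}
\begin{proof}
The operator $\theta\mapsto[\theta\Sigma]_+$ on $\V$ is self-adjoint and bounded below by $\gamma$. So there is a unique $\kappa\in\V$ with $[\kappa\Sigma]_+=F$. For every $\theta\in\V$, the It\^o isometry gives
\[
\ip{g-g^\circ}{\theta\dot z_i^\star}=\sum_jc_j\ip{\Xi_j}{\theta Z_j}_2=\ip F\theta_2=\ip{\kappa\Sigma}{\theta}_2=\ip{\kappa\dot z_i^\star}{\theta\dot z_i^\star}.
\]
Take $\theta(t,s)=\phi(t)\mathbf 1_{\{s\leq q\leq t\}}$, with $\phi$ a bounded matrix function and $q$ rational. It follows that, for almost every $t$, the vector $(g-g^\circ-\kappa\dot z_i^\star)(t)$ is uncorrelated with $z_i^\star$ on $[0,t]$. These variables are centered, jointly Gaussian and independent of $W^0$, whereas $g^\circ$ is a function of $W^0$. Hence
\begin{equation}\label{proj}
\PP_\cG(g-g^\circ)=\kappa\dot z_i^\star,\qquad \PP_\cG g^\circ=F^\circ,\qquad \|\PP_\cG g\|^2=\|F^\circ\|^2+\ip F\kappa_2 .
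\end{equation}
Since $\gamma\|\kappa\|_2^2\leq\ip F\kappa_2$, we have $\ip F\kappa_2\leq\gamma^{-1}\|F\|_2^2$. By Lemma \ref{adm}, for an admissible deviation the change in \eqref{change} is at least $2\ip{\PP_\cG g}{v}+\|v\|^2\geq-\|\PP_\cG g\|^2$. This proves \eqref{gap}.

If $(F^\circ,F)\neq0$, then $\PP_\cG g\neq0$. The deviation $v=-\tau\PP_\cG g$ is admissible by Lemma \ref{adm} and \eqref{proj}, and it lowers the cost for small $\tau>0$.
\end{proof}

\subsection{The consistency condition}

We now introduce the remaining assumptions. They are unaffected by the normalization of $R$, and we state them for general $R$.
\begin{itemize}
\item[(H2)] The following Riccati equation has a solution on $[0,T]$:
\begin{equation}\label{ric}
\dot\Pi+\Pi(A+\alpha)+A'\Pi-\Pi BR^{-1}B'\Pi+Q(I-\Gamma)=0,\qquad \Pi(T)=G(I-\Gamma_T).
\end{equation}
\item[(H3)] At least one of the following holds.
\begin{itemize}
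\item[(a)] \emph{No hidden noise in the sensors:} $\tilde\sigma\equiv0$ or $H+\tilde H\equiv0$.
\item[(b)] \emph{Visibility:} for all $t\in[0,T]$ and $w\in L^2$, if $Sw=0$ a.e.\ on $[0,t]$, then $Bw=0$ a.e.\ on $[0,t]$.
\item[(c)] \emph{Monotonicity:} $\ip{Rw}{w}+\ip{\bar Uw}{Uw}\geq0$ for all $w\in L^2$.
\end{itemize}
\end{itemize}
Condition (b) does not involve the cost and is easy to check.

\begin{prop}\label{suff}
Under \emph{(H1)}, each of the following implies \emph{(H3)(b)}.
\begin{itemize}
\item[\emph{(i)}] $\tilde H(t)'\tilde H(t)\geq cI$ for some $c>0$ and almost all $t$.
\item[\emph{(ii)}] $\tilde H\equiv0$, and $H(t)$ and $\alpha(t)$ are injective for almost all $t$.
\item[\emph{(iii)}] $A,\alpha,B,H,\tilde H$ are constant, and $\big(\tilde H+H(sI-A)^{-1}\alpha\big)(sI-A-\alpha)^{-1}B$ has the same rank as $B$ for some $s\in\mathbb C$.
\end{itemize}
\end{prop}
\begin{proof}
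The proof is in Appendix B.
\end{proof}

Put $M=I+U^*U$, $\bar M=I+U^*\bar U$ and $K=\bar M-M$. The operator $K$ is compact. At $\delta=0$, formula \eqref{defF} becomes
\begin{equation}\label{F0}
\begin{aligned}
F^\circ(0,a,k)&=\PP_{\cF^0}\big(\bar Ma+U^*\bar{\mathsf C}x^\circ\big),\\
F(0,k)&=\cT_kk+\big[(KkZ_0+U^*Y_0)Z_0^*+U^*Y_1E_1^*\big]_+,
\end{aligned}
\end{equation}
where $\cT_k\theta=[M\theta\Sigma(0,k)]_+$. The operator $\cT_k$ is self-adjoint on $\V$, and $\cT_k\geq\gamma I$. Thus $F(0,k)=0$ if and only if $k$ is a fixed point of
\begin{equation}\label{Phi}
\Phi(k):=k-\cT_k^{-1}F(0,k)=-\cT_k^{-1}\big[(KkZ_0+U^*Y_0)Z_0^*+U^*Y_1E_1^*\big]_+ .
\end{equation}
This equation is nonlinear, since $Z_0=(I-Sk)^{-1}E_0$ depends on $k$.

Let $\mathcal B_r$ be the open ball of radius $r$ about $0$ in $\V$. A map is called compact if it is continuous and sends bounded sets to relatively compact sets. We use the following properties of the Leray--Schauder degree \cite[Chapter 2]{dei}. The integer $\deg(I-\Phi,\mathcal B_r,0)$ is defined for compact $\Phi:\overline{\mathcal B}_r\to\V$ without fixed points on $\partial\mathcal B_r$. It is invariant under compact homotopies without fixed points on $\partial\mathcal B_r$. It equals $1$ for a constant map with value in $\mathcal B_r$. If it is nonzero, then $\Phi$ has a fixed point in $\mathcal B_r$.

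\begin{theorem}\label{cons}
Let \emph{(H1)--(H3)} hold. Then $\Phi$ is compact, its set $\mathcal E$ of fixed points is nonempty and compact, and there is $r>0$ such that
\[
\mathcal E\subset\mathcal B_r,\qquad \deg(I-\Phi,\mathcal B_r,0)=1 .
\]
The mean-field rules are exactly the pairs $(a_\infty,k)$ with $k\in\mathcal E$, where $a_\infty$ is the unique solution in $L^2_{\cF^0}$ of $\PP_{\cF^0}(\bar Ma+U^*\bar{\mathsf C}x^\circ)=0$. Under \emph{(H3)(a)}, $\Phi$ is constant and the mean-field rule is unique.
\end{theorem}

The proof rests on two lemmas. The first turns (H2) into an estimate that is uniform over all information structures. The second provides a causal estimator $\Theta$ of the average control that does not depend on the rule being played.

\begin{lemma}\label{fact}
Let \emph{(H1)} and \emph{(H2)} hold. For every filtration $\cH$, the operator $\PP_\cH\bar M$ is invertible on $L^2_\cH$. The norm of its inverse has a bound independent of $\cH$ and of $\tilde\sigma$.
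\end{lemma}
\begin{proof}
The proof is in Appendix C.
\end{proof}

\begin{lemma}\label{mult}
Let \emph{(H1)} hold, together with \emph{(H3)(b)} or \emph{(H3)(c)}. For every $\eta>0$ there is $\Theta\in\V$ such that
\begin{equation}\label{multineq}
\ip{\bar Mw}{(I-\Theta S)w}\geq-\eta\|w\|^2\qquad\text{for all }w\in L^2 .
\end{equation}
\end{lemma}
\begin{proof}
The proof is in Appendix D.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
For $\lambda\in[0,1]$, let $\Phi_\lambda$ be the map \eqref{Phi} for the model with $\lambda\tilde\sigma$ in place of $\tilde\sigma$. This multiplies $E_0$, $Y_0$ and $Z_0$ by $\lambda$. In particular, $\Phi_0$ is constant and $\Phi_1=\Phi$.

\emph{Step 1: compactness.} Let $\lambda_l\to\lambda$, and let $k_l\to k$ weakly in $\V$. If $V_1$ is compact and $V_2$ is Hilbert--Schmidt, then
\begin{equation}\label{sandwich}
\|V_1(k_l-k)V_2\|_2\to0 .
\end{equation}
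Indeed, $(k_l-k)f\to0$ weakly for each $f\in L^2$, so $V_1(k_l-k)f\to0$ in norm. Then \eqref{sandwich} follows by dominated convergence in the sum over an orthonormal basis. Now
\[
Z_0(k_l)-Z_0(k)=(I-Sk_l)^{-1}S(k_l-k)Z_0(k),
\]
which tends to $0$ in Hilbert--Schmidt norm by \eqref{res} and \eqref{sandwich}. A second use of \eqref{sandwich} gives $Kk_lZ_0(k_l)\to KkZ_0(k)$ in the same norm. The operators $E_1E_1^*+\lambda_l^2Z_0(k_l)Z_0(k_l)^*$ converge in norm, and hence so do the corresponding operators $\cT_{k_l}^{-1}$. Thus $\Phi_{\lambda_l}(k_l)\to\Phi_\lambda(k)$ in $\V$. Since bounded sequences in $\V$ have weakly convergent subsequences, $(\lambda,k)\mapsto\Phi_\lambda(k)$ is compact.

\emph{Step 2: an a priori bound.} Let $k=\Phi_\lambda(k)$. The constants below are independent of $k$ and $\lambda$. In the limiting model with parameter $\lambda$, put
\[
\tilde u=kE_1\dot W_i,\qquad \hat u=\lambda kZ_0\dot W,\qquad u=\tilde u+\hat u=k\dot z_i^\star,\qquad f=U^*(Y_1\dot W_i+\lambda Y_0\dot W).
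\]
The processes $\tilde u$ and $\hat u$ are centered and independent, so $\|u\|^2=\|\tilde u\|^2+\|\hat u\|^2$. Also $\|f\|\leq C$. Since $F(0,k)=0$ in this model, \eqref{proj} gives
\begin{equation}\label{orth}
\PP_\cG\big(M\tilde u+\bar M\hat u+f\big)=0 .
\end{equation}
Equivalently, $\PP_\cG\bar Mu=\PP_\cG(K\tilde u-f)$. As $u\in L^2_\cG$, Lemma \ref{fact} yields a constant $C_1\geq1$ with
\begin{equation}\label{first}
\|u\|\leq C_1(1+\|\tilde u\|).
\end{equation}

Set $\eta=1/(4C_1^2)$. Under (b) or (c), take $\Theta$ from Lemma \ref{mult}. Under (a) we have $E_0=0$, hence $\hat u=0$, and we take $\Theta=0$. In every case
\[
\ip{\bar M\hat u}{(I-\Theta S)\hat u}\geq-\eta\|u\|^2 .
\]
Since $Z_0=E_0+SkZ_0$, we have
\[
\Theta\dot z_i^\star=\Theta S\hat u+\nu,\qquad \nu:=\Theta(E_1\dot W_i+\lambda E_0\dot W),\qquad \|\nu\|\leq C .
\]
Test \eqref{orth} against $(k-\Theta)\dot z_i^\star=\tilde u+(I-\Theta S)\hat u-\nu$, which belongs to $L^2_\cG$. The cross terms between $\tilde u$ and $\hat u$ vanish, and we get
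\[
\ip{M\tilde u}{\tilde u}+\ip{\bar M\hat u}{(I-\Theta S)\hat u}
=\ip{M\tilde u+\bar M\hat u+f}{\nu}-\ip{f}{\tilde u+(I-\Theta S)\hat u}\leq C(1+\|u\|).
\]
Using $M\geq I$ and then \eqref{first},
\[
\|\tilde u\|^2\leq\eta\|u\|^2+C(1+\|u\|)\leq\tfrac12\|\tilde u\|^2+C_2(1+\|\tilde u\|).
\]
So $\|\tilde u\|$ is bounded. By \eqref{gamma}, $\|\tilde u\|^2=\|kE_1\|_2^2\geq2\gamma\|k\|_2^2$. Hence all fixed points of all the maps $\Phi_\lambda$ lie in one ball $\mathcal B_r$.

\emph{Step 3: conclusion.} By Steps 1 and 2,
\[
\deg(I-\Phi,\mathcal B_r,0)=\deg(I-\Phi_0,\mathcal B_r,0)=1 .
\]
Thus $\mathcal E$ is nonempty. It is closed and contained in $\Phi(\mathcal B_r)$, hence compact. The description of the mean-field rules follows from Proposition \ref{foc}, \eqref{F0} and Lemma \ref{fact} with $\cH=\cF^0$. Under (a), $Z_0=0$ and $\Phi=\Phi_0$.
\end{proof}

\section{$\epsilon$-Nash and Exact Nash Equilibria for Problem (PH)}

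\begin{definition}
The \emph{Nash gap} $\epsilon_N(a,k)$ of a rule is the supremum of the cost reductions that one of the $N$ agents can achieve by switching from the rule to an admissible control, while the others keep the rule. The rule is an \emph{$\epsilon$-Nash equilibrium} if $\epsilon_N(a,k)\leq\epsilon$.
\end{definition}

\begin{theorem}\label{main}
Let \emph{(H1)--(H3)} hold, with $T>0$ arbitrary.
\begin{itemize}
\item[\emph{(i)}] Mean-field rules exist, and there is a constant $C$ such that every mean-field rule satisfies
\[
\epsilon_N(a_\infty,k)\leq\frac{C}{N^2}\qquad\text{for all }N\geq2 .
\]
\item[\emph{(ii)}] There is $N_0$ such that, for every $N\geq N_0$, Problem \emph{(\textbf{PH})} has a Nash rule $(a_N,k_N)$. These rules can be chosen so that
\[
\|a_N-a_\infty\|=O(1/N),\qquad \operatorname{dist}(k_N,\mathcal E)\to0 .
\]
Under \emph{(H3)(a)}, this distance is $O(1/N)$.
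\end{itemize}
\end{theorem}

We prepare the proof with two lemmas. The compactness argument of Section 2 does not apply when $\delta>0$, because the average sensor noise enters through $Z_2$, which is not Hilbert--Schmidt. However, the new terms have a small Lipschitz constant. Define
\[
\Psi_\delta(k)=\cT_k^{-1}\big(F(\delta,k)-F(0,k)\big),
\]
so that
\begin{equation}\label{split}
F(\delta,k)=0\quad\Longleftrightarrow\quad k+\Psi_\delta(k)=\Phi(k).
\end{equation}

\begin{lemma}\label{smooth}
Let \emph{(H1)} hold, and let $\mathcal B$ be a closed ball in $\V$. Then $\Phi$ is Lipschitz on $\mathcal B$. There is a constant $C$ such that, for all $\delta\in[0,1/2]$, we have $\|U^\delta-U\|\leq C\delta$ on $\mathcal B$, and the maps $F(\delta,\cdot)-F(0,\cdot)$ and $\Psi_\delta$ have supremum norm and Lipschitz constant at most $C\delta$ on $\mathcal B$.
\end{lemma}
\begin{proof}
The map $V\mapsto(I-V)^{-1}$ from $\V$ to the bounded operators is smooth. Its derivatives are sums of products of resolvents and increments, so by \eqref{res} they are bounded on bounded sets. Hence $D$, $U^\delta$ and $Z_j$ are smooth operator-valued functions of $(\delta,k)$, bounded together with each of their derivatives on $[0,1/2]\times\mathcal B$. This gives the bound on $U^\delta-U$.

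Each term of $\Xi_jZ_j^*$ has a Hilbert--Schmidt factor $k$ or $Y_j$. So $F$ has the same smoothness and boundedness properties as a map into $\V$. The identity
\[
F(\delta,k)-F(0,k)=\int_0^\delta\partial_\delta F(s,k)\,ds
\]
gives the claims about this difference. Finally, $\|\cT_k^{-1}\|\leq\gamma^{-1}$ and $\cT_{k_1}^{-1}-\cT_{k_2}^{-1}=\cT_{k_1}^{-1}(\cT_{k_2}-\cT_{k_1})\cT_{k_2}^{-1}$. Thus $k\mapsto\cT_k^{-1}$ is bounded and Lipschitz on $\mathcal B$, and the claims about $\Phi$ and $\Psi_\delta$ follow.
\end{proof}

\begin{lemma}\label{zero}
Let \emph{(H1)--(H3)} hold, and let $r$ be as in Theorem \ref{cons}. For all sufficiently small $\delta>0$, the equation $F(\delta,k)=0$ has a solution with $\|k\|_2\leq r+1$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{smooth} on $\overline{\mathcal B}_{r+1}$, and let $C\delta\leq1/2$. For $\theta\in\overline{\mathcal B}_r$, the map $k\mapsto\theta-\Psi_\delta(k)$ is a contraction of $\overline{\mathcal B}_{r+1}$ into itself. Its fixed point $\chi_\delta(\theta)$ is Lipschitz in $\theta$, and $\|\chi_\delta(\theta)-\theta\|_2\leq C\delta$. Therefore $\Phi\circ\chi_\delta$ is compact on $\overline{\mathcal B}_r$, and it differs from $\Phi$ by $O(\delta)$ uniformly there.

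Since $\Phi$ is compact and has no fixed point on $\partial\mathcal B_r$, we have $\inf_{\theta\in\partial\mathcal B_r}\|\theta-\Phi(\theta)\|_2>0$. For small $\delta$, the linear homotopy from $\Phi$ to $\Phi\circ\chi_\delta$ thus has no fixed point on $\partial\mathcal B_r$. Hence $\deg(I-\Phi\circ\chi_\delta,\mathcal B_r,0)=1$, and $\theta=\Phi(\chi_\delta(\theta))$ for some $\theta$. The kernel $k=\chi_\delta(\theta)$ satisfies $k+\Psi_\delta(k)=\theta=\Phi(k)$. By \eqref{split}, $F(\delta,k)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\delta=1/N$.

(i) Existence was proved in Theorem \ref{cons}. For $k\in\mathcal E$ we have $F(0,k)=0$ and $F^\circ(0,a_\infty,k)=0$. By Lemma \ref{smooth}, uniformly in $k\in\mathcal E$,
\[
\|F(\delta,k)\|_2\leq C\delta,\qquad
\|F^\circ(\delta,a_\infty,k)\|\leq\|U^\delta-U\|\,\|\bar{\mathsf C}x^\circ+\bar Ua_\infty\|\leq C\delta .
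\]
The claim now follows from \eqref{gap}.

(ii) For large $N$, let $k_N$ be given by Lemma \ref{zero}. The equation $F^\circ(\delta,a,k_N)=0$ reads
\begin{equation}\label{offset}
\PP_{\cF^0}\big(\bar M+(U^\delta-U)^*\bar U\big)a=-\PP_{\cF^0}(U^\delta)^*\bar{\mathsf C}x^\circ .
\end{equation}
The operator on the left differs by $O(\delta)$ from $\PP_{\cF^0}\bar M$, which is invertible on $L^2_{\cF^0}$. So for large $N$ there is a unique solution $a_N$, and $\|a_N-a_\infty\|=O(\delta)$. By Proposition \ref{foc}, $(a_N,k_N)$ is a Nash rule.

The sequence $(k_N)$ is bounded, and $k_N=\Phi(k_N)+O(1/N)$ by \eqref{split}. Since $\Phi$ is compact, $(k_N)$ is relatively compact and its limit points lie in $\mathcal E$. Under (H3)(a), $\Phi(k_N)$ is the unique element of $\mathcal E$, which gives the rate.
\end{proof}

\begin{remark}
(1) The estimate in (i) uses (H2) and (H3) only to obtain mean-field rules and a uniform bound on them. Under (H1) alone, any given mean-field rule has Nash gap $O(N^{-2})$.

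(2) The threshold $N_0$ is not explicit, because it comes from a compactness argument.

(3) The proof of Theorem \ref{cons} uses that $E_0$ is Hilbert--Schmidt. It does not cover sensors whose noise term contains the hidden increment $dW$.
\end{remark}

\section{The Scalar Model and Two Examples}

The model of \cite{hw14} has $n=p=d=1$, $\Gamma=1$, $\Gamma_T=0$ and constant $\alpha$. We call it the \emph{scalar model}. We read the assumption $R>0$ of \cite{hw14} as uniform positivity, as in (H1). Consider three information structures.
\begin{itemize}
\item[(PF)] Agent $i$ observes only $W_i$. Thus $H=\tilde H=h=0$, $\rho=1$, and $W^0$ is absent.
\item[(PO)] Agent $i$ observes the common noise and a sensor \eqref{sensor} whose noise is independent of the state noise. Thus the common noise is $W^0$, $\tilde\sigma=0$, $W_i$ is two-dimensional, $\sigma=(\sigma_1,0)$ and $\rho=(0,1)$.
\item[(HO)] Agent $i$ observes only the sensor of (PO). Thus the common noise is $W$, and $W^0$ is absent.
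\end{itemize}
The first two are those of \cite{hw14}. In (PF), the admissible controls are all square-integrable processes adapted to $W_i$, and the other agents do not react to a deviation. So $\epsilon_N$ is exactly the least $\epsilon$ allowed in \cite[Definition 3.1]{hw14}.

\begin{theorem}\label{scalar}
Consider the scalar model under \emph{(H1)}.
\begin{itemize}
\item[\emph{(i)}] Assumptions \emph{(H2)} and \emph{(H3)} hold in the cases \emph{(PF)} and \emph{(PO)}. They hold in the case \emph{(HO)} if $H$ and $\tilde H$ are constant, or if $|\tilde H|$ is bounded away from zero. Theorem \ref{main} therefore applies in all these cases.
\item[\emph{(ii)}] In the case \emph{(PF)}, the strategies of \cite[Theorem 3.1]{hw14} have Nash gap $O(N^{-2})$. Moreover, there is exactly one Nash rule for every $N\geq2$.
\item[\emph{(iii)}] In the case \emph{(PF)} with $A=\alpha=m=x=G=0$ and $B=Q=R=\sigma=1$, the mean-field rule satisfies
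\[
\epsilon_N=\frac{T(\sinh2T-2T)}{4\cosh^2T}\,\frac1{N^2}+O(N^{-3}).
\]
So the order $N^{-2}$ in Theorem \ref{main}\emph{(i)} cannot be improved.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Put $\phi(t)=\exp\int_t^T(2A+\alpha)\,ds$. Then
\[
\Pi(t)=\frac{G\phi(t)}{1+G\int_t^TB^2R^{-1}\phi\,ds}
\]
solves \eqref{ric}, so (H2) holds. The cases (PF) and (PO) satisfy (H3)(a). In the case (HO), Proposition \ref{suff}(i) applies if $|\tilde H|$ is bounded away from zero. It remains to treat $\tilde H=0$ with $H$ constant. If $H=0$, then (a) holds. If $H\alpha\neq0$, then Proposition \ref{suff}(ii) applies. If $\alpha=0$, then $\ip{\bar Uw}{Uw}=G|Lw(T)|^2\geq0$, and (c) holds.

(ii) The strategy of \cite[Theorem 3.1]{hw14} is a deterministic function plus a Wiener integral against $W_i$, so it follows a rule. By its construction in \cite[Section 2]{hw14}, it satisfies the first-order condition of the convex limiting problem and the consistency condition. It is therefore the unique mean-field rule, and Theorem \ref{main}(i) applies.

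For $\delta=1/N$ we have $S=0$, $Z_0=0$, $Z_1=Z_2=I$ and $U^\delta=(1-\delta)U+\delta\bar U$. Hence
\[
F(\delta,k)=\Big[\big(I+(U^\delta)^*U^\delta\big)k+(U^\delta)^*\big((1-\delta)Y_1+\delta Y_2\big)\Big]_+ .
\]
The linear part is coercive on $\V$, so $F(\delta,\cdot)$ has exactly one zero. Next write $Lw(T)=\ip\ell w$ and $\bar Lw(T)=\ip{\bar\ell}{w}$, and put $\ell_\delta=(1-\delta)\ell+\delta\bar\ell$. The operator in \eqref{offset} is $a\mapsto a+G\ip{\bar\ell}{a}\ell_\delta$. Both $\ell$ and $\bar\ell$ are products of $B$ with positive functions. Thus $1+G\ip{\bar\ell}{\ell_\delta}\geq1$, and this operator is invertible. Proposition \ref{foc} completes the argument.

(iii) Put $X_j(t)=W_j(t)+\int_0^tu_j\,ds$. Then $x_i-x^{(N)}=(1-\delta)X_i-\delta\sum_{j\neq i}X_j$. The mean-field rule is $u_j=-\tanh(T-t)X_j$. Under it, the processes $X_j$ with $j\neq i$ are centered and independent of $W_i$. Up to an additive constant, agent $i$ therefore minimizes
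\[
\E\int_0^T(qX_i^2+u_i^2)\,dt,\qquad q=(1-1/N)^2 .
\]
The minimum is $\mathcal V(q)=\int_0^T\sqrt q\tanh(\sqrt q(T-t))\,dt=\log\cosh(\sqrt q\,T)$. The cost of the mean-field rule is an affine function of $q>0$ that dominates $\mathcal V$ and agrees with it at $q=1$. So it is the tangent line there, and
\[
\epsilon_N=\mathcal V(1)+\mathcal V_q(1)(q-1)-\mathcal V(q)=-2\mathcal V_{qq}(1)N^{-2}+O(N^{-3}).
\]
Finally, $-2\mathcal V_{qq}(1)=\frac T2(\tanh T-T\cosh^{-2}T)$, which is the stated positive constant.
\end{proof}

We end with two multidimensional examples. In both, $A,\alpha,Q,\sigma,m,h,x$ vanish, $W^0$ is absent, $W$ and the control are scalar, $R=1$ and $\rho=I$. We write $\vartheta=W(1)$, and $e_1,e_2,\dots$ for the coordinate vectors. With $\Pi_T=G(I-\Gamma_T)$, equation \eqref{ric} has the solution
\begin{equation}\label{ricex}
\Pi(t)=\Big(I+\Pi_T\int_t^TBB'\,ds\Big)^{-1}\Pi_T,
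\end{equation}
provided that the inverse exists for all $t$. In Problem (\textbf{LPH}) we put $X=\int_0^TBu_i\,dt$ and $\bar X=\int_0^TB\bar u\,dt$.

\begin{example}[Assumption (H3) cannot be omitted]
Let $n=d=2$, $T=4$, $G=I$, $\mu\in\R$, and
\[
\tilde\sigma=e_1\mathbf 1_{[0,1]},\quad H=I\,\mathbf 1_{[1,2]},\quad \tilde H=\mu I,\quad B=e_2\mathbf 1_{[2,3)}+e_1\mathbf 1_{[3,4]},\quad
\Gamma_T=\begin{pmatrix}0&-12\\2&10\end{pmatrix}.
\]
The matrix $\int_t^TBB'ds$ is $\operatorname{diag}(\tau,0)$ or $\operatorname{diag}(1,\tau)$ with $\tau\in[0,1]$. The matrix inverted in \eqref{ricex} then has determinant $1+\tau$ or $2+6\tau$. So (H2) holds. For every $\mu\neq0$, Proposition \ref{suff}(i) gives (H3), and Theorem \ref{main} applies.

For $\mu=0$ there is no mean-field equilibrium, affine or not. Here $y_i$ does not depend on the controls. The first component $s$ of $y_i(2)-y_i(1)$ is $\vartheta$ plus an independent standard normal variable. The path of $y_i$ is determined by $s$ and by noise independent of $(W,s)$. The limiting cost is
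\[
\|u_i\|^2+\E|X+\Pi_Te_1\vartheta-\Gamma_T\bar X|^2 .
\]
Its unique minimizer is $u_i=B'X$ with $X=\frac12\E[\Gamma_T\bar X-\Pi_Te_1\vartheta\,|\,s]$. Put $b=\E[\bar X\vartheta]$. Consistency and $\E[\vartheta|s]=s/2$ give
\[
b=\E[X\vartheta]=\tfrac12\E[Xs]=\tfrac14(\Gamma_Tb-\Pi_Te_1),\qquad\text{that is,}\qquad
\begin{pmatrix}4&12\\-2&-6\end{pmatrix}b=\begin{pmatrix}-1\\2\end{pmatrix}.
\]
This system has no solution.
\end{example}

\begin{example}[Monotonicity does not give uniqueness]
Multiplicity caused by endogenous signals is known in economics; see, for example, \cite{gab}. It also occurs under our assumptions. Let $n=3$, $d=1$, $T=5$, $G=\operatorname{diag}(1,1,0)$, and
\[
\tilde\sigma=e_3\mathbf 1_{[0,1]},\quad H=e_3'\mathbf 1_{[1,2]},\quad \tilde H=e_1'\mathbf 1_{[3,4]},\quad B=e_1\mathbf 1_{[2,3]}+e_2\mathbf 1_{[4,5]},\quad
\Gamma_T=\begin{pmatrix}0&2&-12\\0&0&24\\0&0&0\end{pmatrix}.
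\]
The matrix inverted in \eqref{ricex} is triangular with positive diagonal, so (H2) holds. Also $\ip{\bar Uw}{Uw}=\big(\int_2^3w\,dt-\int_4^5w\,dt\big)^2$, so (H3)(c) holds. The limiting cost is
\[
\|u_i\|^2+\E\big[(X_1-2\bar X_2+12\vartheta)^2+(X_2-24\vartheta)^2\big].
\]
We look for equilibria with $\bar X_1=c\vartheta$. The signals $s_1=y_i(2)-y_i(1)$ and $s_2=y_i(4)-y_i(3)$ are then $\vartheta$ and $c\vartheta$ plus independent standard normal errors. The optimal control equals $X_1=\E[\bar X_2-6\vartheta|s_1]$ on $[2,3]$, equals $X_2=12\,\E[\vartheta|s_1,s_2]$ on $[4,5]$, and vanishes elsewhere. Consistency in the second coordinate gives
\[
X_2=\frac{12(s_1+cs_2)}{2+c^2},\qquad \bar X_2=\frac{12(1+c^2)}{2+c^2}\,\vartheta,\qquad X_1=\frac{3c^2}{2+c^2}\,s_1 .
\]
Consistency in the first coordinate is $c(2+c^2)=3c^2$. Its roots $c=0,1,2$ give three different mean-field rules. In particular, $\Phi$ need not be a contraction in any metric under (H1)--(H3).
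\end{example}

\section{Appendix}

\noindent\textbf{Appendix A. Proof of Lemma \ref{adm}.}
Write $z=z_i^\star$ and $u_i=u_i^\star+v$, and let $\cH$ be the filtration of $(y_i,W^0)$ under the deviation. Put $h^a=h^\circ+(HL+S)a\in L^2_{\cF^0}$. By \eqref{rule} and \eqref{dev},
\begin{align}
\dot y_i&=(I+HLk)\dot z+(HL+\delta SD)v+h^a\label{A1}\\
&=(I-\delta SDk)\dot z+(HL+\delta SD)(u_i-a)+h^a .\label{A2}
\end{align}
If $v=b+\theta\dot z$, then \eqref{A1} expresses $\dot y_i$ as $(I+V)\dot z$, with $V\in\V$, plus an element of $L^2_{\cF^0}$. By \eqref{res}, $\cH=\cG$, and $u_i$ is admissible.

Now let $u_i$ be any admissible control. Solving \eqref{A2} for $\dot z$ shows that $\cG\subset\cH$. So $v\in L^2_\cH$, and by \eqref{A1} the processes $\mathbf y=(y_i,W^0)$ and $\mathbf z=(z,W^0)$ satisfy
\[
d\mathbf y=d\mathbf z+\psi(t,\mathbf y)\,dt .
\]
Here $\psi$ is a nonanticipative Borel functional with $\int_0^T|\psi(t,\mathbf y)|^2dt<\infty$ a.s. It remains to show that $\cH\subset\cG$. We use an independence argument of the kind found in \cite{che}.

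Let $\beta$ be the vector of all the Brownian motions. By \eqref{closed}, $\dot z=\rho\dot W_i+V\dot\beta$ for some $V\in\V$. Form $\tilde\beta$ from $\beta$ by replacing $W_i$ with $\tilde W_i=W_i+\int_0^\cdot\rho'V\dot\beta\,dt$. Then $z=\rho\tilde W_i$, and $\tilde\beta$ generates $\cF$ by \eqref{res}.

Partition $[0,T]$ into intervals $J$ with $\E\int_J|V\dot\beta|^2dt<1$. Since $V\dot\beta$ is centered Gaussian, $\E\exp(\frac12\int_J|V\dot\beta|^2dt)<\infty$ on each of them. This piecewise Novikov condition suffices for Girsanov's theorem \cite[Corollary 3.5.14]{ks}. So $\tilde\beta$ is a Brownian motion under an equivalent measure $\tilde{\mathbb P}$. After an orthogonal change of coordinates, $\tilde\beta=(\mathbf z,\beta^\perp)$.

For $l\geq1$ and a path $\mathbf w$, put
\[
\psi_l(t,\mathbf w)=\psi(t,\mathbf w)\,\mathbf 1\Big\{\int_0^t|\psi(s,\mathbf w)|^2ds<l\Big\},\qquad
\mathbf y^l=\mathbf z+\int_0^\cdot\psi_l(t,\mathbf y)\,dt .
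\]
The paths $\mathbf y^l$ and $\mathbf y$ agree until the integral in the indicator reaches $l$. Hence $\psi_l(t,\mathbf y)=\psi_l(t,\mathbf y^l)$, and $\mathbf z$ is a function of $\mathbf y^l$. Define $\tilde{\mathbb P}_l$ by
\[
\frac{d\tilde{\mathbb P}_l}{d\tilde{\mathbb P}}
=\exp\Big(-\int_0^T\psi_l'\,d\mathbf z-\frac12\int_0^T|\psi_l|^2dt\Big)
=\exp\Big(-\int_0^T\psi_l'\,d\mathbf y^l+\frac12\int_0^T|\psi_l|^2dt\Big).
\]
Under $\tilde{\mathbb P}_l$, the pair $(\mathbf y^l,\beta^\perp)$ is a Brownian motion, so its two parts are independent. The density is a positive function of $\mathbf y^l$, so they are also independent under $\tilde{\mathbb P}$. Thus $\beta^\perp$ is $\tilde{\mathbb P}$-independent of $(\mathbf z,\mathbf y^l)$. Since $\mathbf y^l(t)$ is measurable for $\cF_t\subset\cG_t\vee\sigma(\beta^\perp)$,
\[
\mathbf y^l(t)=\tilde\E\big[\mathbf y^l(t)\,\big|\,\cG_t\vee\sigma(\beta^\perp)\big]=\tilde\E\big[\mathbf y^l(t)\,\big|\,\cG_t\big].
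\]
Almost surely $\mathbf y^l=\mathbf y$ for large $l$. Therefore $\mathbf y$ is $\cG$-adapted, and $v\in L^2_\cG$. \hfill$\Box$

\bigskip
\noindent\textbf{Appendix B. Proof of Proposition \ref{suff}.}
Suppose that $Sw=0$ on $[0,t]$, and put $X=\bar Lw$. Then $\tilde HX+H\Lambda\alpha X=0$ on $[0,t]$. In case (i), $|X(s)|\leq C\int_0^s|X|$ there, so $X=0$ by Gronwall's inequality. In case (ii), we get successively $\Lambda\alpha X=0$, $\alpha X=0$ and $X=0$ on $[0,t]$. In both cases $Bw=\dot X-(A+\alpha)X=0$ on $[0,t]$.

In case (iii), $S$ is a convolution operator with the stated transfer matrix. The case $B=0$ is trivial. Otherwise, restricting to $(\ker B)^\perp$, we may assume that $B$ is injective. Some $p$ rows of the transfer matrix then have a determinant that is a nonzero, strictly proper rational function. Its impulse response $\phi$ is analytic and nonzero. The adjugate of this square submatrix is proper, so it defines a causal operator. Applying it gives $\phi*w=0$ on $[0,t]$. Let $l$ be the least integer with $\phi^{(l)}(0)\neq0$. Differentiating $l+1$ times gives $\phi^{(l)}(0)w+\phi^{(l+1)}*w=0$ on $[0,t]$. By \eqref{res}, $w=0$ there. \hfill$\Box$

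\bigskip
\noindent\textbf{Appendix C. Proof of Lemma \ref{fact}.}
Let $w\in L^2$ and $X=\bar Lw$. Integration by parts gives $\bar Mw=w+B'\zeta$, where
\[
-\dot\zeta=A'\zeta+Q(I-\Gamma)X,\qquad \zeta(T)=G(I-\Gamma_T)X(T).
\]
Put $v=w+B'\Pi X$ and $\varphi=\zeta-\Pi X$. By \eqref{ric},
\[
-\dot\varphi=A'\varphi+\Pi Bv,\qquad\varphi(T)=0 .
\]
Hence $B'\varphi=L^*\Pi Bv$ and $\bar Mw=v+L^*\Pi Bv$. In other words,
\[
\bar M=(I+V_1)^*(I+V_2),\qquad V_1=B'\Pi'L\in\V,\quad V_2=B'\Pi\bar L\in\V .
\]
By \eqref{res}, each $I+V_j$ restricts to an invertible operator on $L^2_\cH$. On this space, $\PP_\cH(I+V_1)^*$ is the adjoint of the restriction of $I+V_1$. So $\PP_\cH\bar M$ is invertible on $L^2_\cH$, and its inverse has norm at most $2\exp(\|V_1\|_2^2+\|V_2\|_2^2)$. \hfill$\Box$

\bigskip
\noindent\textbf{Appendix D. Proof of Lemma \ref{mult}.}
Under (c), take $\Theta=0$. Now assume (b). Let $\pi(t)$ be the orthogonal projection onto $(\ker B(t))^\perp$. It is measurable in $t$, and $U\pi=U$. For $\tau>0$, define $\mathsf A_\tau\in\V$ by
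\[
\mathsf A_\tau w(t)=\frac1\tau\int_{\max(t-\tau,0)}^tw(s)\,ds .
\]
Then $\|\mathsf A_\tau\|\leq1$, and $\mathsf A_\tau^*\to I$ strongly as $\tau\to0$. Since $U$ is compact,
\[
\|U(I-\mathsf A_\tau\pi)\|=\|U(I-\mathsf A_\tau)\pi\|\leq\|(I-\mathsf A_\tau^*)U^*\|\to0 .
\]
We have
\[
\ip{\bar Mw}{(I-\mathsf A_\tau\pi)w}=\ip{w}{(I-\mathsf A_\tau\pi)w}+\ip{\bar Uw}{U(I-\mathsf A_\tau\pi)w}.
\]
The first term on the right is nonnegative, because $\|\mathsf A_\tau\pi\|\leq1$. Fix $\tau$ so small that the second is at least $-\frac\eta2\|w\|^2$ for all $w$.

We claim that $\mathsf A_\tau\pi$ lies in the closure in $\V$ of the subspace $\{\Theta S:\Theta\in\V\}$. Let $V\in\V$ be orthogonal to this subspace, so that $[VS^*]_+=0$. The transpose of the kernel of $VS^*$ at $(t,s)$ is $\big(SV(t,\cdot)'\big)(s)$. Thus, for almost every $t$, each column $w$ of $V(t,\cdot)'$ satisfies $Sw=0$ a.e.\ on $[0,t]$. By (b), $\pi w=0$ a.e.\ on $[0,t]$. Also $w=0$ on $(t,T]$. Therefore $V\pi=0$, and
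\[
\ip{V}{\mathsf A_\tau\pi}_2=\ip{V\pi}{\mathsf A_\tau}_2=0 .
\]
This proves the claim. Any $\Theta\in\V$ with $\|\bar M\|\,\|\Theta S-\mathsf A_\tau\pi\|_2\leq\eta/2$ now satisfies \eqref{multineq}. \hfill$\Box$

\end{document}
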